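\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amssymb,mathtools}
\newcommand{\ve}[1]{\mathbf{#1}}
\newcommand{\B}{\mathcal B}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}
\title{The Cost of Prescribed Coefficients in Compute-and-Forward with CSIT}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study fully connected real Gaussian networks in which the transmitters know the channel and each relay must decode a prescribed linear combination of the messages, with no coefficient equal to zero. For every such network we bound the gap between the symmetric computation capacity and the cut-set bound from both sides, at finite SNR and over all codes. Both bounds measure how well integer polynomials distinguish the cross-ratios of the channel from those of the coefficients. For gains in a bounded range, they agree up to a factor and an additive term of order $\log\log\mathrm{SNR}$. They determine the loss in degrees of freedom up to a factor that depends only on the numbers of nodes. With integer coefficients, this loss is zero if and only if scaling at the transmitters and relays turns the channel matrix into the coefficient matrix.
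\end{abstract}

\section{Introduction}
In compute-and-forward \cite{NG}, a relay decodes an integer combination of codewords, and the mismatch between these integers and the channel gains acts as extra noise. Zhu and Gastpar \cite{ZG} use Channel State Information at the Transmitters (CSIT) to scale the codeword of each user. This can remove the mismatch at one relay, but in general not at two. It is natural to ask how much of the remaining penalty belongs to the scheme, and how much no use of CSIT can avoid.

Niesen and Whiting \cite{NW} proved that on almost every $K\times K$ channel the scheme of \cite{NG} has at most two degrees of freedom in total. They also proved that $K$ are achievable with CSIT if the relays may decode any invertible set of functions. Their converse concerns one scheme, and their achievability result leaves the functions free. Converses for arbitrary codes are known for special coefficients. The identity matrix gives the interference channel, where sumset inequalities show that rational gains lose degrees of freedom \cite{EO,WSV}. Receivers that all want the same sum are studied in a deterministic model in \cite{SGG}; see \cite{DSJ} for over-the-air computation with two receivers.

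This paper treats every channel matrix and every real coefficient matrix without zero entries. Scaling cannot change the cross-ratios of either matrix. Let $\kappa$ be the least size of an integer polynomial that vanishes at exactly one of the two cross-ratio vectors, where size accounts for both the degree and the bit length of the coefficients. We show that the symmetric computation capacity loses $\Theta(1/\kappa)$ degrees of freedom relative to the cut-set bound (Theorem~\ref{thm:dof}). This follows from a pair of bounds at finite SNR, which have no exceptional set of channels (Theorem~\ref{thm:main}).

For integer coefficients it follows that either the scaling of \cite{ZG} aligns all relays, or every code loses degrees of freedom. More precisely, with $B$-bit coefficients no code reduces the non-integer penalty by more than a factor of order $B$. We also determine which two-hop interference networks have full degrees of freedom, when the two channel matrices and their inverses have no zero entries.

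The converse rests on the following observation. A code close to the cut-set bound must be almost closed under addition and under multiplication by the cross-ratios. It is then almost closed under every polynomial in them, at a cost only linear in the size of the polynomial. In the other direction, the polynomials that are too small to reveal a mismatch form a good constellation. Cross-ratios have appeared before in finite-field network problems \cite{HC,Sun}.

Logarithms are binary, $\log^+x=\max\{\log x,0\}$, and $[a:b]=\{a,\ldots,b\}$. The letters $c$ and $C$ denote positive constants that depend only on the numbers of transmitters and relays. Their values may change from line to line.

\section{Problem statement}
We use the model of \cite{ZG}, but allow real coefficients. There are $K\ge2$ transmitters and $M\ge2$ relays, and relay $m$ observes
\[
\ve y_m=\sum_{k=1}^K h_{mk}\ve x_k+\ve z_m\in\mathbb R^n ,
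\]
where the $\ve z_m$ are independent standard Gaussian vectors. The messages $\ve t_k$ are independent and uniform on finite codebooks $\mathcal C_k\subset\mathbb R^n$ of rates $R_k=\frac1n\log|\mathcal C_k|$. The input $\ve x_k$ is a function of $\ve t_k$ with $\mathbb E\|\ve x_k\|^2\le nP$. Relay $m$ must decode
\[
\ve f_m=\sum_{k=1}^K a_{mk}\ve t_k .
\]
Codebooks, encoders and decoders are arbitrary and may depend on $\ve H=(h_{mk})$ and $\ve A=(a_{mk})$. \emph{All entries of $\ve H$ and $\ve A$ are assumed nonzero.} Fix $\gamma$ with $1/\gamma\le|h_{mk}|\le\gamma$. Unless stated otherwise, the constants in $O(\cdot)$ depend only on $K$, $M$ and $\gamma$.

The \textit{symmetric computation capacity} $R^*$ is the supremum of those $R$ for which codes with $\min_kR_k\ge R$ attain arbitrarily small error probability. Let $P\ge16$ and $L=\frac12\log P$. The cut-set bound for a single user gives $R^*\le L+O(1)$, and we study the gap
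\[
\Delta:=L-R^* .
\]

Define the \textit{cross-ratios}
\[
\lambda_{mk}=\frac{h_{mk}h_{11}}{h_{m1}h_{1k}},\qquad \mu_{mk}=\frac{a_{mk}a_{11}}{a_{m1}a_{1k}} .
\]
Multiply $\ve x_k$ by $h_{1k}$, $\ve y_m$ by $h_{11}/h_{m1}$, $\ve t_k$ by $a_{1k}$ and $\ve f_m$ by $a_{11}/a_{m1}$. Up to signs, this is a choice of the scaling parameters $\beta_k$ and $\alpha_m$ of \cite{ZG}. It replaces $\ve H$ by $(\lambda_{mk})$ and $\ve A$ by $(\mu_{mk})$, and we work in these coordinates from now on. The power constraints lie in $[P/\gamma^2,\gamma^2P]$ and the noise variances in $[\gamma^{-4},\gamma^4]$. The noise at relay $1$ is unchanged.

Cross-ratios in the first row or column equal $1$. The other $s=(K-1)(M-1)$ form vectors $\lambda,\mu\in\mathbb R^s$. Let $X_{mk}$ be the corresponding variables, with $X_{1k}=X_{m1}=1$. For an integer $\ell\ge1$, let $\B(\ell)$ be the set of integer polynomials with degree at most $\ell$ in each variable and coefficients at most $2^\ell$ in absolute value. The \textit{size} of $Q$ is the least $\ell$ with $Q\in\B(\ell)$. Note that $|Q(\lambda)|\le2^{O(\ell)}$ for $Q\in\B(\ell)$.

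With $\tau(Q)=\min\{L,\log^+(1/|Q(\lambda)|)\}$, the \textit{discrepancy} of $Q$ is
\[
D(Q):=\begin{cases}\tau(Q)&\text{if }Q(\mu)\ne0,\\ L-\tau(Q)&\text{if }Q(\mu)=0.\end{cases}
\]
It is large if the channel almost satisfies a relation that the coefficients violate, or if the channel violates a relation of the coefficients by much more than $1/\sqrt P$. Put $D_\ell=\max_{Q\in\B(\ell)}D(Q)$ and
\[
g_{\max}:=\sup_{\ell\ge1}\frac{D_\ell}{\ell},\qquad g_{\rm sum}:=\sum_{j\ge0}\frac{D_{2^j}}{2^j} .
\]
Since $0\le D_\ell\le L$, the terms with $2^j>L$ add up to at most $2$. Hence
\begin{equation}\label{eq:compare}
g_{\rm sum}\le(1+\log L)\,g_{\max}+2 .
\end{equation}

\section{Code construction}\label{sec:code}
The code consists of a scalar constellation and an outer code. The outer code uses linear hashing, as in K\"orner and Marton \cite{KM}.

\begin{lemma}\label{lem:outer}
Let $u_1,\ldots,u_K$ be independent and uniform on finite subsets of $\mathbb R^J$. Let $x_k$ be a function of $u_k$ with $|x_k|\le\sqrt P/\gamma$, let $y_m$ be the resulting scalar outputs, and let $v_m=\sum_k\mu_{mk}u_k$. Then
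\[
R^*\ge\min_kH(u_k)-\sum_mH(v_m|y_m).
\]
\end{lemma}
\begin{IEEEproof}
The possible values of the vectors $\mu_{mk}u_k$ generate a group isomorphic to some $\mathbb Z^r$. Choose a prime $p$ such that distinct values of each $v_m$ remain distinct modulo $p$. Take $n$ independent repetitions and $\epsilon>0$. Let $\pi_m$ be reduction modulo $p$ followed by a uniformly random linear map $\mathbb F_p^{rn}\to\mathbb F_p^{d_m}$, where $d_m=\lceil n(H(v_m|y_m)+2\epsilon)/\log p\rceil$.

With probability tending to one, $v_m^n$ lies in a list of at most $2^{n(H(v_m|y_m)+\epsilon)}$ sequences determined by $y_m^n$. Each other sequence has the same hash with probability $p^{-d_m}$. So we can fix the maps $\pi_m$ such that every $v_m^n$ is recovered from $y_m^n$ and $\pi_m(v_m^n)$ with vanishing error probability.

Call $(\pi_m(\mu_{mk}u_k^n))_{m\in[1:M]}$ the label of user $k$. By additivity the labels determine every $\pi_m(v_m^n)$. Given the labels, the $u_k^n$ are independent and uniform on their label classes. The class of user $k$ has fewer than $2^{n(H(u_k)-\epsilon)}p^{-\sum_md_m}$ elements with probability at most $2^{-n\epsilon}$. Hence some values of the labels give classes at least this large and a vanishing conditional error probability. Fix these values, and choose a linear map $\psi:\mathbb R^{nJ}\to\mathbb R^n$ that is injective on each of the $K$ classes. With $\ve t_k=\psi(u_k^n)$ we have $\ve f_m=\psi(v_m^n)$. Finally let $\epsilon\to0$.
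\end{IEEEproof}

Our symbols are polynomials in the gains, as in real interference alignment \cite{MOMK,NW}. They are evaluated at $\lambda$ on the channel and at $\mu$ in the messages, a substitution used for generic gains in \cite{SA}. To handle all gains at finite SNR, we superpose polynomials of many different sizes.

\textit{Levels.} Let $\phi(\ell)=\log|\{Q(\mu):Q\in\B(\ell)\}|\ge1$. Splitting exponents and coefficients gives $\B(2\ell)\subseteq\sum_{e\in\{0,1\}^s}X^{\ell e}\big(\B(\ell)+2^\ell\B(\ell)\big)$, so $\phi(2\ell)\le2^{s+1}\phi(\ell)$. Therefore, for each $j\ge0$ there is $\ell_j\in[2^j:2^{j+1}]$ with
\begin{equation}\label{eq:folner}
\phi(\ell_j+K)\le(1+C2^{-j})\,\phi(\ell_j).
\end{equation}
Indeed, if $2^j\ge K$, the interval contains $\lfloor2^j/K\rfloor$ consecutive steps of length $K$, and the product of their growth ratios is at most $2^{s+1}$. If $2^j<K$, any choice works.

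Let $c_0=\lceil\log(K+3)\rceil$, so that $\ell_j+K+1\le2^{j+c_0}$. Choose $c_1=O(1)$ with $c_1\ge2$ and $|Q(\lambda)|\le2^{c_12^j}$ for all $j$ and all $Q\in\B(2^{j+c_0})$. The \textit{back-off} of level $j$ is
\[
b_j:=D_{2^{j+c_0}}+c_12^j ,
\]
which increases with $j$. Assume $2b_0\le L$, and let $j^*\le\log L$ be the last level with $2b_j\le L$. For $j\le j^*$ and $Q\in\B(2^{j+c_0})$ we have $D(Q)\le b_j<L$, and so
\begin{equation}\label{eq:dich}
Q(\mu)\ne0\ \Rightarrow\ 2^{-b_j}\le|Q(\lambda)|\le2^{b_j},\qquad
Q(\mu)=0\ \Rightarrow\ |Q(\lambda)|\le2^{b_j-L}.
\end{equation}
In particular, members of $\B(\ell_j)$ with distinct values at $\mu$ have $2^{-b_j}$-separated values at $\lambda$, all in $[-2^{b_j},2^{b_j}]$. Thus $\phi(\ell_j)\le2b_j+2\le3b_j$.

\textit{Streams.} For $j=j^*,j^*-1,\ldots,0$, let $J_j\ge0$ be the largest integer with
\begin{equation}\label{eq:budget}
\sum_{j'=j}^{j^*}J_{j'}\phi(\ell_{j'})\le L-2b_j .
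\end{equation}
By maximality the left side exceeds $L-5b_j$. It follows that $J_j\phi(\ell_j)\le5b_{j+1}$ for $j<j^*$. This also holds for $j=j^*$, because $L<2b_{j^*+1}$. By (\ref{eq:folner}),
\begin{equation}\label{eq:xi}
\xi:=\sum_{j\le j^*}J_j\big(\phi(\ell_j+K)-\phi(\ell_j)\big)\le C\sum_{j\le j^*}2^{-j}b_{j+1}\le Cg_{\rm sum}+O(\log L).
\end{equation}
We use $J_j$ streams of level $j$, hence $J\le L$ streams in all. Let $j(i)$ be the level of stream $i$.

User $k$ draws the components $u_{ki}$ of $u_k$ independently and uniformly from $\{Q(\mu):Q\in\B(\ell_{j(i)})\}$, so that
\begin{equation}\label{eq:Hu}
H(u_k)\ge L-5b_0\ge L-Cg_{\rm sum}-O(1).
\end{equation}
By a fixed rule it picks $Q_{ki}\in\B(\ell_{j(i)})$ with $Q_{ki}(\mu)=u_{ki}$, and it sends
\[
x_k=\frac{2^L}{\gamma L}\sum_{i=1}^J\theta_i\,2^{-b_{j(i)}}Q_{ki}(\lambda).
\]
Here $\theta\in[0,1]^J$ is common to all users. Note that $|x_k|\le\sqrt P/\gamma$.

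\begin{lemma}\label{lem:equiv}
For some $\theta$ we have $\sum_mH(v_m|y_m)\le M\xi+O(\log L)$.
\end{lemma}
\begin{IEEEproof}
The component $v_{mi}$ is the value at $\mu$ of $\sum_kX_{mk}Q_{ki}\in\B(\ell_{j(i)}+K)$. Let $\mathcal V=\prod_i\{Q(\mu):Q\in\B(\ell_{j(i)}+K)\}$. For each stream $i$ and each value $w$ in its factor of $\mathcal V$, fix $\bar Q_{i,w}\in\B(\ell_{j(i)}+K)$ with $\bar Q_{i,w}(\mu)=w$. For $v\in\mathcal V$ put
\[
\bar y(v)=\frac{2^L}{\gamma L}\sum_i\theta_i\,2^{-b_{j(i)}}\bar Q_{i,v_i}(\lambda).
\]
The polynomial $\sum_kX_{mk}Q_{ki}-\bar Q_{i,v_{mi}}$ vanishes at $\mu$. By (\ref{eq:dich}), $|y_m-z_m-\bar y(v_m)|\le1$. So the integer $\lfloor\bar y(v_m)\rfloor-\lfloor y_m\rfloor$ has second moment $O(1)$, and hence entropy $O(1)$. This gives
\[
H(v_m|y_m)\le\mathbb E\log N(v_m)+O(1),\qquad N(v):=|\{v'\in\mathcal V:|\bar y(v')-\bar y(v)|\le1\}| .
\]

Now let $\theta$ be uniform. Let $j$ be the smallest level at which $v'\ne v$ differs from $v$, say in stream $i$. By (\ref{eq:dich}), $\bar y(v')-\bar y(v)$ is affine in $\theta_i$ with slope at least $2^{L-2b_j}/(\gamma L)$ in absolute value. Thus $v'$ is counted in $N(v)$ with probability at most $2\gamma L\,2^{2b_j-L}$. By (\ref{eq:budget}) and the definition of $\xi$, at most $2^{L-2b_j+\xi}$ vectors $v'$ have this value of $j$. Hence $\mathbb E_\theta N(v)\le1+2\gamma L(j^*+1)2^\xi$, and Jensen's inequality completes the proof.
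\end{IEEEproof}

\section{An entropy inequality}
In this section a random vector $V=(\ve x,\ve t)$ has a continuous part $\ve x$, with finite second moment and finite differential entropy, and a possibly empty part $\ve t$ that takes finitely many values. Its entropy $h(V)=H(\ve t)+h(\ve x|\ve t)$ is invariant under translation, and does not decrease when an independent vector is added. We use Ruzsa's triangle inequality (see \cite{KoM}) in the form
\begin{equation}\label{eq:tri}
h(U_1-U_3)+h(U_2|U_1,U_3)\le h(U_1-U_2)+h(U_2-U_3).
\end{equation}
It holds because $h(U_1-U_3,U_1-U_2)$ lies between the two sides.

For a diagonal matrix $\Gamma$ and an independent copy $V'$ of $V$, put
\[
\rho_V(\Gamma):=I(V';V-\Gamma V')=h(V-\Gamma V')-h(V).
\]
For invertible matrices, (\ref{eq:tri}) gives $\rho_V(\Gamma\Gamma')\le\rho_V(\Gamma)+\rho_V(\Gamma')$.

\begin{lemma}\label{lem:height}
Let $\Gamma_0$ be the identity, let $\Gamma_1,\ldots,\Gamma_s$ be invertible diagonal matrices, and let $\Phi(V)=\sum_{i=0}^s\rho_V(\Gamma_i)$. Then every $Q\in\B(\ell)$ satisfies
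\[
\rho_V\big(Q(\Gamma_1,\ldots,\Gamma_s)\big)\le35\,s\,\ell\,\Phi(V).
\]
\end{lemma}

The usual estimates for sums of dilates \cite{Bukh,WSV} charge for every bit of every coefficient, which would give order $\ell^{s+1}$. To obtain order $\ell$ we minimize a penalized functional and apply the fibring inequality. This method is due to Gowers, Green, Manners and Tao \cite{GGMT}. Raghavan \cite[Prop.~3.1]{Rag} used it to control iterated sums, and Step~1 below is a version of his argument for sums of dilates. A sharp result for sets and one transcendental dilate is in \cite{CL}.

\begin{IEEEproof}
We attach side information $W$ to $V$ and write $Y$ for $V$ together with $W$. Independent copies of $Y$ carry independent copies of $W$. Every entropy or information involving such copies is conditioned on all their side information. The copies remain independent under this conditioning, so the facts above still apply. By a \textit{sum} we mean $Y_1+\sum_{r\ge2}C_rY_r$, where the $Y_r$ are independent copies of $Y$ and the $C_r$ are signed monomials in the $\Gamma_i$.

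\textit{Step 1: choice of $W$.} Let $\omega=(3s+4)\ell$ and $\epsilon>0$. Among all finite-dimensional random vectors $W$ jointly distributed with $V$, choose one for which $\Phi(V|W)+I(V;W)/\omega$ is within $\epsilon$ of its infimum. Comparison with a constant $W$ gives
\begin{equation}\label{eq:W}
\Phi(Y)+I(V;W)/\omega\le\Phi(V)+\epsilon .
\end{equation}
Let $N$ be a sum, and let $S=N+C_rY$ be a sum with one more term. Let $W^*$ consist of $S$, $W$ and the side information of $N$. Then $I(V;W^*)-I(V;W)=h(S)-h(N)$. Since diagonal matrices commute, $S-\Gamma S'=(N-\Gamma N')+C_r(Y-\Gamma Y')$. By independence and the chain rule,
\begin{align*}
\rho_Y(\Gamma)+\rho_N(\Gamma)&=I(Y',S';\,Y-\Gamma Y',\,S-\Gamma S')\\
&\ge I(S';S-\Gamma S')+I(Y';Y-\Gamma Y'\,|\,S,S')=\rho_S(\Gamma)+\rho_{V|W^*}(\Gamma).
\end{align*}
Add this over $\Gamma=\Gamma_0,\ldots,\Gamma_s$. The near-minimality of $W$, tested against $W^*$, gives $\Phi(S)\le\Phi(N)+(h(S)-h(N))/\omega+\epsilon$. By induction, every sum with at most $\nu$ terms satisfies
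\begin{equation}\label{eq:Psi}
\Phi(S)\le\Psi(S):=\Phi_\epsilon+\frac{h(S)-h(Y)}{\omega},\qquad\Phi_\epsilon:=\Phi(V)+\nu\epsilon .
\end{equation}
We take $\nu$ to be the number of terms in the sum $S^*$ built next. It depends only on $s$ and $\ell$.

\textit{Step 2: a large sum of small entropy.} A \textit{move} of weight $w$ replaces a sum $S$ by $S-\Gamma_i^wS'$. It increases the entropy by $\rho_S(\Gamma_i^w)\le w\Psi(S)$, so it multiplies $\Psi$ by at most $1+w/\omega\le e^{w/\omega}$.

Start from $Y$. For each $i\in[1:s]$ make moves of weights $1,2,\ldots,2^{p-1}$, where $p=\lceil\log(\ell+1)\rceil$. Then make $(s+4)\ell$ moves of weight $1$ with $i=0$. Since $2^p-1\le2\ell$, the total weight is at most $\omega$. The resulting sum $S^*$ therefore has $\Psi(S^*)\le e\,\Phi_\epsilon$, and so
\begin{equation}\label{eq:u}
h(S^*)-h(Y)\le u:=2\omega\Phi_\epsilon .
\end{equation}
Put $T=2^{(s+1)\ell}$. Every monomial of degree at most $\ell$ in each variable occurs in $S^*$, with each sign, at least $2^{(s+4)\ell-1}\ge2^\ell\cdot2T$ times.

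\textit{Step 3: absorbing $Q$.} Let $Z_r$ be the plain sum of $r$ copies of $Y$. The increments $h(Z_{r+1})-h(Z_r)=I(Y';Y'+Z_r)$ are nonincreasing in $r$, by data processing. As $Z_{2T}$ is part of $S^*$, (\ref{eq:u}) gives $I(Y';Y'+Z_{2T})\le u/(2T-1)\le u/T$.

Write $Q$ also for the matrix $Q(\Gamma_1,\ldots,\Gamma_s)$. Expand $-Q=\sum_rC_r$ into at most $2^\ell(\ell+1)^s\le T$ signed monomials, each repeated at most $2^\ell$ times. Let $Z^{(r)}$ be independent copies of $Z_{2T}$. We can realize $S^*$ as $\sum_rC_rZ^{(r)}$ plus an independent remainder. Then $S^*-QY'$ equals $\sum_rC_r(Y'+Z^{(r)})$ plus that remainder. The vectors $Y'+Z^{(r)}$ are independent given $Y'$, so
\[
h(S^*-QY')-h(S^*)=I(Y';S^*-QY')\le\sum_rI(Y';Y'+Z^{(r)})\le u .
\]
Since $Y$ is a term of $S^*$, we get $\rho_Y(Q)\le h(S^*-QY')-h(Y)\le2u$. Finally, by (\ref{eq:W}),
\[
\rho_V(Q)\le I(V';V-QV',W,W')=I(V;W)+\rho_Y(Q)\le5\omega\Phi_\epsilon .
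\]
Let $\epsilon\to0$ and note that $5\omega\le35s\ell$.
\end{IEEEproof}

\section{The gap to the cut-set bound}
We first give the result at finite SNR.

\begin{theorem}\label{thm:main}
For all real $M\times K$ matrices $\ve H$ and $\ve A$ without zero entries, and all $P\ge16$,
\[
c\,g_{\max}-O(1)\ \le\ \Delta\ \le\ C\,g_{\rm sum}+O(\log\log P).
\]
Here $c$ and $C$ depend only on $K$ and $M$. The additive terms depend also on $\gamma$, but not on $\ve A$.
\end{theorem}

\begin{IEEEproof}
If $2b_0>L$, the upper bound follows from $\Delta\le L<2b_0\le Cg_{\rm sum}+O(1)$. Otherwise it follows from Lemmas \ref{lem:outer} and \ref{lem:equiv} together with (\ref{eq:xi}) and (\ref{eq:Hu}).

For the lower bound, take any code with error probability at most $1/(2L)$, and let $R=\min_kR_k$. Given the other messages, $\ve f_1$ determines $\ve t_k$. Fano's inequality therefore gives $R_k\le L+O(1)$, and then $H(\ve f_m|\ve y_m)=O(n)$.

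Let $\ve w_k$ be new independent standard Gaussian vectors, and put $V_k=(\ve x_k+\ve w_k,\ve t_k)$. Let $\Gamma_{mk}$ multiply the first part by $\lambda_{mk}$ and the second by $\mu_{mk}$. We claim that, for a suitable $\delta=n(L-R)+O(n)$,
\begin{equation}\label{eq:three}
nR_k\ge nL-\delta,\qquad h\Big(\sum_k\Gamma_{mk}V_k\Big)\le nL+\delta,\qquad H(\ve t_1|\ve x_1+\ve w_1)\le\delta .
\end{equation}
The first inequality is immediate, and it implies $h(V_k)\ge nL-\delta$. The sum in the second is $(\tilde{\ve y}_m,\ve f_m)$, where $\tilde{\ve y}_m$ is $\ve y_m$ with its noise replaced by $\sum_k\lambda_{mk}\ve w_k$. The power constraint gives $h(\tilde{\ve y}_m)\le nL+O(n)$, and
\begin{equation}\label{eq:noise}
H(\ve f_m|\tilde{\ve y}_m)\le H(\ve f_m|\ve y_m)+I(\ve f_m;\ve y_m|\tilde{\ve y}_m)\le O(n)+h(\ve y_m-\tilde{\ve y}_m)-h(\ve z_m)=O(n).
\end{equation}
The third holds because $H(\ve t_1|\ve x_1+\ve w_1)=H(\ve t_1|\ve y_1,\ve t_2,\ldots,\ve t_K)\le H(\ve f_1|\ve y_1)$.

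Write $V=V_1=(\ve x+\ve w,\ve t)$, and let $V'$ be a further independent copy. For $k\ge2$, apply (\ref{eq:tri}) to $V$, $-\Gamma_{mk}V_k$ and $\Gamma_{mk}V'$. By (\ref{eq:three}) at relays $m$ and $1$,
\[
\rho_V(\Gamma_{mk})\le\big[h(V+\Gamma_{mk}V_k)-h(V)\big]+\big[h(V'+V_k)-h(V_k)\big]\le4\delta .
\]
The case $m=1$ covers the identity. Let $Q\in\B(\ell)$. Lemma~\ref{lem:height} and data processing now give
\begin{equation}\label{eq:I}
I_Q:=I\big(\ve t';\ \ve x+\ve w-\ve e,\ \ve t-Q(\mu)\ve t'\big)\le C\ell\delta,\qquad \ve e:=Q(\lambda)(\ve x'+\ve w').
\end{equation}
It remains to bound $I_Q$ from below.

Suppose $Q(\mu)\ne0$. Given $\ve t-Q(\mu)\ve t'$, the message $\ve t$ determines $\ve t'$. Hence $I_Q\ge nR_1-H(\ve t|\ve x+\ve w-\ve e)$. Since $\ve e$ is independent of $(\ve t,\ve w)$,
\[
H(\ve t|\ve x+\ve w-\ve e)\le H(\ve t|\ve x+\ve w)+I(\ve e;\ve w-\ve e)\le\delta+\frac n2\log\big(1+O(P)\,Q(\lambda)^2\big).
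\]
The last term is at most $n(L-\tau(Q))+O(n\ell)$. Thus $I_Q\ge nD(Q)-2\delta-O(n\ell)$.

Suppose $Q(\mu)=0$. We may assume $\tau(Q)<L$, since otherwise $D(Q)=0$. The observation in (\ref{eq:I}) contains $\ve t$, so $\ve x$ can be removed. What remains is equivalent to $\ve x'+\sigma\ve w'$ with $\sigma^2=1+Q(\lambda)^{-2}$, and $\log\sigma\le\tau(Q)+1$. As $\sigma\ge1$,
\[
I_Q=h(\ve x'+\sigma\ve w')-h(\sigma\ve w')\ge I(\ve t';\ve x'+\ve w')-n\log\sigma\ge nD(Q)-2\delta-n .
\]

In both cases (\ref{eq:I}) yields $D(Q)/\ell\le C(L-R)+O(1)$. Take the supremum over $\ell$ and $Q$, and let $R$ approach $R^*$.
\end{IEEEproof}

At the level of degrees of freedom the two bounds have the same order. Let $\kappa=\kappa(\ve H,\ve A)$ be the least size of an integer polynomial that vanishes at exactly one of $\lambda$ and $\mu$, with $\kappa=\infty$ if there is none. Thus $\kappa=\infty$ exactly when some field isomorphism $\mathbb Q(\lambda)\to\mathbb Q(\mu)$ sends each $\lambda_{mk}$ to $\mu_{mk}$. In that case we call $\ve H$ and $\ve A$ \textit{conjugate}.

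\begin{theorem}\label{thm:dof}
For all real $M\times K$ matrices $\ve H$ and $\ve A$ without zero entries,
\[
1-\frac C\kappa\ \le\ \liminf_{P\to\infty}\frac{R^*}{\frac12\log P}\ \le\ \limsup_{P\to\infty}\frac{R^*}{\frac12\log P}\ \le\ 1-\frac c\kappa ,
\]
where $c$ and $C$ depend only on $K$ and $M$. In particular, every user can have a full degree of freedom if and only if $\ve H$ and $\ve A$ are conjugate.
\end{theorem}
\begin{IEEEproof}
As $P\to\infty$, the ratio $D(Q)/L$ tends to $1$ if $Q$ vanishes at exactly one of the two points, and to $0$ otherwise. Since $\B(\ell)$ is finite, $D_\ell/L$ tends to $1$ for $\ell\ge\kappa$ and to $0$ for $\ell<\kappa$. Hence $\liminf g_{\max}/L\ge1/\kappa$. By dominated convergence, $g_{\rm sum}/L\to\sum_{2^j\ge\kappa}2^{-j}\le2/\kappa$. Now apply Theorem~\ref{thm:main}.
\end{IEEEproof}

\begin{remark}
By (\ref{eq:compare}), Theorem~\ref{thm:main} determines $\Delta$ up to a factor and an additive term of order $\log\log P$. We do not know whether $g_{\rm sum}$ can always be replaced by $g_{\max}$. The constants have not been optimized, and the lower bound in Theorem~\ref{thm:dof} is informative only for large $\kappa$.
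\end{remark}

\section{Examples}

\textbf{Example 1: The non-integer penalty.}

We return to integer coefficients, the setting of \cite{ZG}. Put $\epsilon=\min\{1,\|\lambda-\mu\|_\infty\}$ and $E=\log^+(\epsilon\sqrt P)$. This is the number of bits by which the mismatch left after scaling rises above the noise.

\begin{theorem}\label{thm:int}
Let $\ve H$ have no zero entries, and let the $a_{mk}$ be nonzero integers with $|a_{mk}|\le2^B$, where $B\ge1$ is an integer. Then for $P\ge16$,
\[
cE/B-O(1)\le\Delta\le E+O(1),
\]
where the last term may also depend on $\ve A$. In particular, the gap is bounded if $\alpha_mh_{mk}=\beta_ka_{mk}$ for some nonzero $\alpha_m,\beta_k$. Otherwise no code gives more than $1-c/B$ degrees of freedom to every user.
\end{theorem}
\begin{IEEEproof}
For suitable $m$ and $k$, the polynomial $Q=a_{m1}a_{1k}X_{mk}-a_{mk}a_{11}\in\B(2B)$ has $Q(\mu)=0$ and $|Q(\lambda)|\ge\epsilon$. So $D(Q)\ge E$, and Theorem~\ref{thm:main} gives the lower bound.

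The upper bound needs only scaling, and is trivial if $\epsilon=1$. Otherwise let $q$ be a common denominator of $\mu$. Let $x_k=u_k$ be uniform on the multiples of $q$ in $[0,\min\{\sqrt P/\gamma,1/\epsilon\}]$. Then $H(u_k)\ge L-E-O(1)$, each $v_m$ is an integer, and $|y_m-z_m-v_m|\le K$. Hence $H(v_m|y_m)=O(1)$, and Lemma~\ref{lem:outer} applies. Finally, $\epsilon=0$ exactly when the $\alpha_m$ and $\beta_k$ exist.
\end{IEEEproof}

The factor $1/B$ can be attained. Let $K=M=2$ and $\mu=p/q$ in lowest terms, and let $\ell_0$ be the size of $qX-p$. Let $\epsilon$ be small enough in terms of $\ve A$, and let $O(\cdot)$ depend on $\ve A$. By the rational root theorem, no nonzero polynomial of size below $\ell_0$ vanishes at $\mu$. So $D_\ell=O(1)$ for $\ell<\ell_0$, while $D_{\ell_0}\ge E$.

For any $Q\in\B(\ell)$ we have $|Q(\lambda)-Q(\mu)|\le\epsilon2^{O(\ell)}$. If $Q(\mu)=0$, this gives $D(Q)\le E+O(\ell)$. Otherwise $|Q(\mu)|\ge|q|^{-\ell}$. Then either $|Q(\lambda)|\ge|q|^{-\ell}/2$ and $D(Q)=O(\ell)$, or $\log(1/\epsilon)=O(\ell)$ and $D(Q)\le L\le E+O(\ell)$. Theorem~\ref{thm:main} now gives
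\[
cE/\ell_0-O(1)\le\Delta\le CE/\ell_0+O(\log\log P).
\]
Near alignment, the best use of CSIT thus divides the penalty by a factor of the order of the bit length of $p/q$.

\medskip
\textbf{Example 2: How large must the coefficients be?}

Suppose the cross-ratios of $\ve H$ are algebraically independent, as they are for almost every channel. We may choose any $\ve A$ with nonzero integer entries bounded by $2^B$. The smallest possible loss in degrees of freedom is then
\[
\Theta\big(B^{-1/((K-1)(M-1))}\big),
\]
and this order is attained by a matrix of full rank.

To prove this, note that $\kappa$ is now the least size of a nonzero polynomial vanishing at $\mu$. At least $2^{\ell^{s+1}}$ members of $\B(\ell)$ have nonnegative coefficients. Multiplied by $\prod_{m,k\ge2}(a_{m1}a_{1k})^\ell$, their values at $\mu$ are integers bounded by $2^{CB\ell}$. Two of them coincide once $\ell^s>CB$, so $\kappa\le CB^{1/s}$ for every $\ve A$.

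Conversely, put ones in the first row and column of $\ve A$, and let the other entries be $2^{(\ell+2)(\ell+1)^{i-1}}$ for $i\in[1:s]$. Distinct monomials in $\B(\ell)$ evaluate to distinct powers of $2^{\ell+2}$, so no nonzero member of $\B(\ell)$ vanishes at $\mu$. This includes the minors of $(X_{mk})$, so $\ve A$ has full rank. For $B\ge3\cdot2^{s-1}$, the largest admissible $\ell$ gives $\kappa\ge cB^{1/s}$. Smaller $B$ is covered by adjusting the constants. Theorem~\ref{thm:dof} completes the argument.

\medskip
\textbf{Example 3: Two-hop interference networks.}

Here $K$ sources reach $K$ relays through $\ve H$, and the relays reach $K$ destinations through $\ve G$. All nodes have power $P$, all noises are independent standard Gaussian, and destination $k$ wants the message of source $k$. The relay operations are arbitrary. The network has $K$ degrees of freedom for almost all gains, by \cite{GJJC} for $K=2$ and by \cite{SA} in general. We can now identify the exceptions and their loss.

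\begin{theorem}
Let $\ve H$ and $\ve G$ be invertible, and suppose that $\ve H$, $\ve G$, $\ve H^{-1}$ and $\ve G^{-1}$ have no zero entries. Let $\kappa=\kappa(\ve H,\ve G^{-1})$. As $P\to\infty$, all limit points of the sum capacity divided by $\frac12\log P$ lie in $[K-C/\kappa,\ K-c/\kappa]$. In particular, the network has $K$ degrees of freedom if and only if $\ve H$ and $\ve G^{-1}$ are conjugate.
\end{theorem}
\begin{IEEEproof}
In this proof $O(\cdot)$ may depend on everything except $n$, $P$ and the code.

\textit{Achievability.} Put $\ve A=\ve G^{-1}$. Normalizing $\ve A$ amounts to scaling the inputs and outputs of the second hop. Fix $j$ with $2^{j+c_0}<\kappa$. If there is no such $j$, then $\kappa\le C$ and the claim is trivial. Now $b_j=O(1)$. Use the constellation of Section~\ref{sec:code} with $J=\lfloor(L-2b_j)/\phi(\ell_j)\rfloor$ streams, all of level $j$. Then $H(u_k)=L-O(1)$ and $\xi\le C2^{-j}L$, and the proof of Lemma~\ref{lem:equiv} is unchanged.

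After decoding a block, relay $m$ sends $\langle\theta',v_m\rangle$ for each symbol, multiplied by a common factor of order $2^L/L$ that meets the power constraint. Destination $k$ receives the same multiple of $\langle\theta',u_k\rangle$, plus noise. The vector $u_k$ takes at most $2^L$ values, and any two differ in some coordinate by at least a constant independent of $P$. The count in Lemma~\ref{lem:equiv} therefore gives $\theta'\in[0,1]^J$ for which each $u_k$ has equivocation $O(\log L)$ at its destination. In the proof of Lemma~\ref{lem:outer}, append to each label one more hash of $u_k^n$ of this rate. Each user then achieves $(1-C2^{-j})L-O(\log L)$. We can take $2^j\ge c\kappa$, or $j$ arbitrarily large if $\kappa=\infty$.

\textit{Converse.} For $\kappa=\infty$ this is the cut-set bound, so let $\kappa<\infty$. The cross-ratios of a matrix are fixed rational functions of those of its inverse, and under our assumptions the denominators do not vanish. Substituting and clearing denominators gives a polynomial $Q$ of size at most $C\kappa$ that vanishes at the cross-ratios of exactly one of $\ve H^{-1}$ and $\ve G$. Rescale the signals so that these two matrices have ones in their first rows and columns.

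Take a code of sum rate $R_\Sigma$ with sufficiently small error probability, and let relay $m$ send the function $\ve r_m$ of $\ve y_m$. Put $V_m=(\ve y_m,\ve r_m+\ve w_m)$ with new standard Gaussian vectors $\ve w_m$, so that both parts are continuous. Let $\Gamma_{km}$ multiply the two parts by $(\ve H^{-1})_{km}$ and $\ve G_{km}$. The first part of $\sum_m\Gamma_{km}V_m$ is $\ve x_k$ plus noise of power $O(1)$. The second is the signal of destination $k$ with its noise replaced. As in (\ref{eq:noise}), it determines message $k$ up to $O(n)$ bits. Thus, for a suitable $\delta=n(KL-R_\Sigma)+O(n)$,
\[
h\Big(\sum_m\Gamma_{km}V_m\Big)\le nL+\delta .
\]

Each of the tuples $(\ve y_m)_m$ and $(\ve r_m+\ve w_m)_m$ determines all messages up to $O(n)$ bits, so each has entropy at least $nKL-\delta$. So does $(V_m)_m$. On the other hand, each $V_m$ and each of its two parts has entropy at most $nL+\delta$. Hence these individual entropies are all within $C\delta$ of $nL$, and disjoint groups of the $V_m$ share at most $C\delta$ bits. Conditioning on the other terms of the sum now gives $h(V_1+\Gamma_{km}V_m)\le nL+C\delta$ for $m\ge2$.

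Let $\Omega=(V_2,\ldots,V_K)$, and let $V_1'$ be a copy of $V_1$ that is conditionally independent given $\Omega$. Then $I(V_m;V_1,V_1')\le2I(\Omega;V_1)\le C\delta$. Applying (\ref{eq:tri}) to $V_1$, $-\Gamma_{km}V_m$ and $\Gamma_{km}V_1'$ gives $h(V_1-\Gamma_{km}V_1')\le nL+C\delta$. Therefore
\[
h(V_1-\Gamma_{km}V_1'|\Omega)-h(V_1|\Omega)\le C\delta .
\]
Apply Lemma~\ref{lem:height} for almost every value of $\Omega$ and average. This yields $h(V_1-Q(\Gamma)V_1'|\Omega)\le nL+C\kappa\delta$.

The matrix $Q(\Gamma)$ multiplies one part by zero and the other by a nonzero constant. By the chain rule, $h(V_1-Q(\Gamma)V_1'|\Omega)$ is therefore at least
\[
h(\ve y_1|\Omega)+h(\ve r_1+\ve w_1|\Omega)-O(n)\ge2nL-C\delta-O(n).
\]
It follows that $KL-R_\Sigma\ge cL/\kappa-O(1)$.
\end{IEEEproof}

\end{document}
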